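\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}

\title{Goal-Oriented Quantization at High Resolution:\\ A Short Proof by Change of Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A receiver minimizes a goal function $f(x;g)$ knowing only a quantized version of $g$. For this problem, Zou, Zhang, Lasaulce, Saludjian and Poor derived two high resolution (HR) results: the optimal density of representatives of a scalar quantizer, and a quadratic equivalent of the vector loss together with eigenvalue bounds. We give short, self-contained proofs of both, under their differentiability and stationarity assumptions. A change of variable turns the problem into the quantization of a uniform source, and quantizers are carried through it in both directions. The lower bounds hold whenever the quantization error tends to zero in probability. The optimal constants are attained provided that some sequence of quantizers is in the HR regime, meaning that its error has the natural order and its overload loss is negligible. Examples show that neither condition can be omitted. Gersho's hypothesis is needed only to express the vector constant as the moment of a polytope.
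\end{abstract}

\section{Introduction}

A quantizer is traditionally judged by how closely it reproduces its input. When its output serves only to make a decision, such as choosing a transmit power from a channel gain, it is more natural to judge it by the quality of that decision. Zou \emph{et al.} \cite{Zou} formalize this as goal-oriented quantization (GOQ) and study the resulting optimality loss (OL) for a large number of regions. Their Proposition III.1 gives the best density of representatives in the scalar case. Their Proposition IV.1 gives a quadratic equivalent of the OL in the vector case and bounds it under Gersho's hypothesis. This paper proves both propositions, which keep their numbers here.

Results of this type have a long history. Scalar companding goes back to Bennett \cite{Bennett} and the optimal density to Panter and Dite \cite{PD}. See \cite{CG} for $r$th power distortion and \cite{MGV} for quantizers adapted to the computation of a function. The vector theory is due to Zador \cite{Zador}, Gersho \cite{Gersho}, and Bucklew and Wise \cite{BW}, with a complete proof by Graf and Luschgy \cite{GL}. For locally quadratic losses, the determinant formula of Sec.~\ref{sec:vector} is known from HR approximations \cite{GR,LCG}. Rigorous versions exist for Riemannian metrics \cite{Gruber}, and for Bregman divergences and continuous positive definite matrix fields \cite{BP}. Our contribution is the proof, not these formulas.

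The derivation in \cite{Zou} is formal. It replaces sums over cells by Bennett's integral and minimizes that integral by H\"older's inequality. The closest complete proof known to us is that of Boutoille and Pag\`es \cite{BP}, which follows \cite{GL}. That method splits the source into small cubes, optimizes the allocation of representatives among them, isolates the cubes by a ``firewall'' lemma, and passes to general sources by approximation and Pierce's lemma.

We instead construct a map $F$ to the unit cube which absorbs the goal function and the source density together. A quantizer $Q$ of the source yields the quantizer $F\circ Q\circ F^{-1}$ of the cube, and conversely. This saves work in three places. First, the whole codebook is transported at once, so there is no allocation problem, Bennett integral or H\"older step. Second, the losses are compared only near almost every point, so no firewall is needed. Third, this comparison need not be uniform, so a measurable density and Hessian are handled directly. The proofs use only Taylor's formula and standard measure theory.

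Several ingredients come from earlier work. Companders matched to a locally quadratic loss appear in \cite{LZZ}. Gersho \cite{Gersho} observed that a smooth optimal compander generally does not exist beyond dimension one, which is why our vector map has cuts. Piecewise constructions of quantizers are classical \cite{KB}, as is the transport of quantizers through nearly isometric charts \cite{Gruber,Aydin}. Our overload condition is close to Ayd\i n's quantizability condition \cite{Aydin}. The tiling of a cube by copies of a codebook, and the union bound used in Appendix A, go back to Zador \cite{Zador}.

Sec.~\ref{sec:problem} defines the loss and the HR regime. Secs.~\ref{sec:scalar} and \ref{sec:vector} state the scalar and vector results. Sec.~\ref{sec:examples} tests the assumptions on examples, and Sec.~\ref{sec:conclusion} concludes. The two main proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

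The parameter $g$ has law $\PP$, with density $\phi$, on an open set $\G\subset\mathbb{R}^p$. The decision $x$ lies in $\mathcal{X}\subset\mathbb{R}^d$. All functions and sets are Borel.

\begin{definition}
An $M$-quantizer is a map $Q_M:\G\to\G$ with at most $M$ values, called representatives. Given $\chi(g)\in\arg\min_{x\in\mathcal X}f(x;g)$, its OL is
\[
L(Q_M)=\int_\G \ell(g,Q_M(g))\phi(g)\dd g,\qquad
\ell(g,z)=f(\chi(z);g)-f(\chi(g);g)\ge0 .
\]
\end{definition}

The scaling factor $\alpha_f$ of \cite{Zou} multiplies all losses, and we set it to $1$. We consider the scalar case $p=d=1$ with an integer $\kappa\geq1$, and the vector case with arbitrary $p,d$ and $\kappa=2$. Throughout, for $\PP$-almost every $g$, the function $\chi$ is differentiable at $g$, and $f(\cdot\,;g)$ is $\kappa$ times differentiable at $\chi(g)$. As in the derivations of \cite{Zou}, its derivatives of orders $1,\dots,\kappa-1$ vanish there. Taylor's formula gives, at each such $g$,
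\begin{equation}\label{eq:taylor}
\ell(g,z)=\widehat\ell(g,z)+o(\|z-g\|^\kappa)\qquad(z\to g),
\end{equation}
where, in the scalar and vector cases respectively,
\[
\widehat\ell(g,z)=\frac{\chi'(g)^\kappa}{\kappa!}\,\frac{\partial^\kappa f}{\partial x^\kappa}(\chi(g);g)\,(z-g)^\kappa,
\qquad
\widehat\ell(g,z)=\frac12(z-g)^{\mathrm T}\mathbf A(g)(z-g).
\]
Here $\mathbf A=\mathbf J_\chi^{\mathrm T}\mathbf H_f\mathbf J_\chi$, with $\mathbf J_\chi$ the Jacobian of $\chi$ and $\mathbf H_f$ the Hessian of $f(\cdot\,;g)$ at $\chi(g)$. At all other $g$ we set these derivatives to zero. Since $\ell\ge0$, homogeneity gives $\widehat\ell\ge0$. We write $\widehat L$ for the OL computed with $\widehat\ell$.

\begin{definition}\label{def:HR}
A sequence $(Q_M)$ of $M$-quantizers is \emph{consistent} if $Q_M(g)\to g$ in probability. It is an \emph{HR sequence} if $M^{1/p}\|Q_M(g)-g\|$ is bounded in probability and
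\begin{equation}\label{eq:overload}
\lim_{\eta\to0}\ \limsup_{M\to\infty}\ \sup_{\PP(E)\le\eta}\
M^{\kappa/p}\int_E(\ell+\widehat\ell\,)(g,Q_M(g))\,\phi(g)\dd g=0 .
\end{equation}
\end{definition}

This definition makes explicit what HR approximations take for granted: errors are of order $M^{-1/p}$, and rare inputs contribute a negligible loss. Every HR sequence is consistent. The next lemma lets us use \eqref{eq:taylor} without any uniformity in $g$.

\begin{lemma}\label{lem:local}
(i) Suppose that, for almost every $g$ in a set $S$, a condition on $(g,z)$ holds for all $z$ near $g$. If $(Q_M)$ is consistent, the set of $g\in S$ for which it fails at $z=Q_M(g)$ has measure tending to $0$, for every finite measure absolutely continuous with respect to $\PP$.

(ii) For an HR sequence, $\int_\G|\ell-\widehat\ell\,|(g,Q_M(g))\,\phi(g)\dd g=o(M^{-\kappa/p})$.
\end{lemma}

\begin{proof}
(i) Every subsequence has a further subsequence along which $Q_M(g)\to g$ almost surely. Along it, apply bounded convergence to the indicator of failure.

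(ii) Given $\eta>0$, choose $T$ with $\PP(M^{1/p}\|Q_M(g)-g\|>T)\le\eta/2$ for all $M$. Let $\varepsilon>0$. By \eqref{eq:taylor} and (i), for large $M$ we have $M^{\kappa/p}|\ell-\widehat\ell\,|\le\varepsilon T^\kappa$ outside a set of probability at most $\eta$. Integrate, then let $M\to\infty$, $\varepsilon\to0$ and $\eta\to0$ in that order, using \eqref{eq:overload}.
\end{proof}

\section{Scalar GOQ at High Resolution}\label{sec:scalar}

Let $p=d=1$. A sequence $(Q_M)$ has \emph{representative density} $\rho$ if, for every $b$, it has $M\int_{-\infty}^b\rho+o(M)$ representatives in $(-\infty,b]$. The density proposed in \cite{Zou} is
\[
\rho^\star=\frac{w^{1/(\kappa+1)}}{Z},\qquad
w(g)=\chi'(g)^\kappa\,\frac{\partial^\kappa f}{\partial x^\kappa}(\chi(g);g)\,\phi(g),\qquad
Z=\int_\G w^{1/(\kappa+1)} ,
\]
extended by zero outside $\G$. It is defined when $0<Z<\infty$. In that case $\kappa$ is even, because $\widehat\ell\ge0$ on both sides of $g$.

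Let $F$ be the distribution function of $\rho^\star$. The companding quantizer $Q_M^\star$ divides $[0,1]$ into $M$ equal intervals. If $F(g)$ is in the $m$th one, it outputs a fixed point $z_m\in\G$ such that $F(z_m)$ is the midpoint. (If $\G$ is not an interval, take $F(z_m)$ within $M^{-2}$ of the midpoint. This is possible because $F(\G)$ is dense in $[0,1]$.)

\begin{proposition}\label{prop:scalar}
Assume $0<Z<\infty$, and let $\Gamma=Z^{\kappa+1}/\big(2^\kappa(\kappa+1)!\big)$.
\begin{enumerate}
\item[(a)] Every consistent sequence satisfies $\liminf M^\kappa L(Q_M)\ge\Gamma$.
\item[(b)] If an HR sequence exists, some consistent sequence satisfies $M^\kappa L(Q_M)\to\Gamma$. If $(Q_M^\star)$ is itself an HR sequence, it has this property.
\item[(c)] Every consistent sequence with $M^\kappa L(Q_M)\to\Gamma$ has representative density $\rho^\star$.
\end{enumerate}
\end{proposition}

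\begin{proof}
The argument is given in Appendix A.
\end{proof}

Thus $\rho^\star$ minimizes the OL in the HR regime, as asserted in \cite[Prop.~III.1]{Zou}, and no other density does. The competing quantizers need not have interval regions or a limiting density. The exponent $1/(\kappa+1)$ has a direct explanation: the substitution $u=F(g)$ produces $\kappa$ factors of $F'$ from the error and one more from $\mathrm du$.

\section{Vector GOQ at High Resolution}\label{sec:vector}

Let $\kappa=2$. Zador's constant is
\begin{equation}\label{eq:beta}
\beta_p=\inf_{N\ge1}\ \inf_U\ N^{2/p}\int_{[0,1]^p}\|U(u)-u\|^2\dd u ,
\end{equation}
where $U$ ranges over the $N$-quantizers of the unit cube. The tiling in Appendix B shows that the infimum over $N$ is also the limit as $N\to\infty$.

Let $\mu_p$ be the least normalized moment of inertia of a tessellating polytope. Gersho's hypothesis \cite{Gersho} says that congruent copies of such a polytope are asymptotically optimal. Applied to the uniform source, it gives $\beta_p=p\mu_p$. We refer to \cite{AI} for its status.

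With $\lambda_{\min}(g)$ and $\lambda_{\max}(g)$ the extreme eigenvalues of $\mathbf A(g)$, the bounds of \cite{Zou} are
\[
L_M^{\bullet}=\frac{p\mu_p}{2}\,M^{-2/p}\left(\int_\G(\lambda_\bullet\,\phi)^{\frac p{p+2}}\right)^{\frac{p+2}p},
\qquad\bullet\in\{\min,\max\}.
\]

\begin{proposition}\label{prop:vector}
Let $p,d\ge1$, $\kappa=2$, and
\[
\Gamma=\frac{\beta_p}{2}\left(\int_\G\big((\det\mathbf A)^{1/p}\,\phi\big)^{\frac p{p+2}}\right)^{\frac{p+2}p}\in[0,\infty].
\]
\begin{enumerate}
\item[(a)] Every HR sequence satisfies $L(Q_M)=\widehat L(Q_M)+o(M^{-2/p})$.
\item[(b)] Every consistent sequence satisfies $\liminf M^{2/p}L(Q_M)\ge\Gamma$, and likewise for $\widehat L$.
\item[(c)] If an HR sequence exists, there is a consistent sequence along which $M^{2/p}L(Q_M)$ and $M^{2/p}\widehat L(Q_M)$ both tend to $\Gamma$.
\item[(d)] Under Gersho's hypothesis, $L_M^{\min}\le\Gamma M^{-2/p}\le L_M^{\max}$. Without it, the same bounds hold with $\beta_p$ in place of $p\mu_p$.
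\end{enumerate}
\end{proposition}

\begin{proof}
The argument is given in Appendix B.
\end{proof}

This contains \cite[Prop.~IV.1]{Zou}, read as in its derivation: the bounds hold to first order in $M^{-2/p}$, and the upper bound concerns an optimized quantizer. The factor $1/2$ in $\widehat\ell$ is missing from the statement in \cite{Zou} but present in its proof. No rank condition is imposed on $\mathbf A$, so the case $p>d$ is included.

\section{Analysis of the Assumptions on Examples}\label{sec:examples}

Nothing in this section is used in the proofs.

\subsection{A criterion for the HR regime}

Suppose that $\ell(g,z)\le c(g)\|z-g\|^\kappa$ whenever $\|z\|\le\|g\|+1$, where $\EE[c(g)(1+\|g\|)^{2\kappa}]<\infty$. Then an HR sequence exists.

Indeed, divide $[-1,1]^p$ into $k^p$ equal cubes, with $k=\lfloor M^{1/p}\rfloor$. Take as regions their preimages in $\G$ under $\psi(g)=g/(1+\|g\|)$. Represent each nonempty region by one of its points whose norm is within $1$ of the infimum. On the image of the ball of radius $R$ about the origin, $\psi^{-1}$ is $(1+R)^2$-Lipschitz. Hence
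\[
\|Q_M(g)-g\|\le2\sqrt p\,(2+\|g\|)^2/k .
\]
By \eqref{eq:taylor}, $\widehat\ell$ obeys the same bound as $\ell$. So $M^{\kappa/p}(\ell+\widehat\ell\,)$ is dominated by one integrable function, which gives \eqref{eq:overload}.

\subsection{Two resource allocation goals}

The energy-efficiency example of \cite{Zou} has $f(x;g)=-x^{-\nu}e^{-a/(xg)}$, with $a>0$, $\nu\ge2$ and exponential $g$. Here
\[
\ell(g,z)=(\nu g/a)^\nu\,[h(1)-h(z/g)],\qquad h(t)=t^\nu e^{-\nu t}.
\]
Since $h'(1)=0$ and $h''$ is bounded on $(0,\infty)$, the criterion holds with $c(g)$ proportional to $g^{\nu-2}$.

The quadratic control example of \cite{Zou} has $\chi(g)=(g_1g_2,\,g_1^2g_2^2/2)$ and exponential inputs. The criterion holds with $c$ of polynomial growth. Since $\mathbf J_\chi$ has rank one, $\Gamma=0$. The optimal OL is therefore $o(M^{-1})$, although $L_M^{\max}$ is of order $M^{-1}$.

\subsection{Why the assumptions are needed}

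The lower bounds can fail without consistency. Let $f=(x-g^2)^2$, with $g$ uniform on $(-1,1)$. Then $g$ and $-g$ can share a representative. Proposition~\ref{prop:scalar} applied to $|g|$ gives a constant four times smaller than the constant for $g$. Such sharing is studied in \cite{MGV}.

Attainment can fail without a tail assumption (compare \cite[Ex.~6.4]{GL}). Let $f=(x-g)^2$, with $g$ uniform on $\bigcup_{n\ge1}(2^n,2^n+4^{-n})$. Then $0<Z<\infty$, but $\EE[g^2]=\infty$, so every quantizer has infinite OL.

\section{Conclusion}\label{sec:conclusion}

In the HR regime of Definition~\ref{def:HR}, both propositions of \cite{Zou} follow from a change of variable that makes the source uniform and the loss a power of the Euclidean distance. In dimension one this map is a distribution function. In higher dimensions an approximate, piecewise affine map suffices, because almost no point lies on a cut. The argument gives no rate of convergence. When $\det\mathbf A=0$ almost everywhere, it gives the order $o(M^{-2/p})$ but does not identify the exact one.

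\appendices

\section{Proof of Proposition III.1}

Put $K=Z^{\kappa+1}/\kappa!$ and $c_\kappa=2^{-\kappa}/(\kappa+1)$, so that $\Gamma=Kc_\kappa$. Let $\PP^\star$ and $\EE^\star$ refer to the density $\rho^\star$. Then $\PP^\star\ll\PP$, and $F(g)$ is uniform on $[0,1]$ under $\PP^\star$.

Let $S$ be the set where \eqref{eq:taylor} holds and $F'=\rho^\star>0$. By Lebesgue's differentiation theorem, $S$ is almost all of $\{\rho^\star>0\}$. The definition of $\rho^\star$ gives
\[
\phi(g)\widehat\ell(g,z)=K\rho^\star(g)\,|\rho^\star(g)(z-g)|^\kappa .
\]
Hence, for $0<\delta<1$, $g\in S$ and all $z$ near $g$,
\begin{equation}\label{eq:compare1}
(1-\delta)K\rho^\star(g)|F(z)-F(g)|^\kappa
\le\phi(g)\ell(g,z)\le
(1+\delta)K\rho^\star(g)|F(z)-F(g)|^\kappa .
\end{equation}

\emph{Part (a).} Let $D_M=\min\{M|F(Q_M(g))-F(g)|,\,1/2\}$. If $D_M\le t<1/2$, then $F(g)$ lies in one of at most $M$ intervals of length $2t/M$. Therefore $\PP^\star(D_M\le t)\le2t$, and
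\begin{equation}\label{eq:union}
\EE^\star D_M^\kappa=\int_0^{1/2}\kappa t^{\kappa-1}\,\PP^\star(D_M>t)\dd t
\ge\int_0^{1/2}\kappa t^{\kappa-1}(1-2t)\dd t=c_\kappa .
\end{equation}
By Lemma~\ref{lem:local}(i), \eqref{eq:compare1} holds at $z=Q_M(g)$ outside a set of $\PP^\star$-probability $o(1)$. Since $D_M$ is bounded and $\delta$ is arbitrary,
\begin{equation}\label{eq:lower1}
M^\kappa L(Q_M)\ge K\,\EE^\star D_M^\kappa-o(1)\ge\Gamma-o(1).
\end{equation}

\emph{Part (b).} Let $(P_M)$ be an HR sequence, and put $N=\lfloor(1-\delta)M\rfloor$. Since $F(g)$ is uniform,
\[
\EE^\star|F(Q_N^\star(g))-F(g)|^\kappa=(c_\kappa+o(1))N^{-\kappa}.
\]
For $g\in S$ we have $Q_N^\star(g)\to g$, because $F$ is monotone and $F'(g)>0$. So the set $E_M\subset S$ on which \eqref{eq:compare1} fails at $z=Q_N^\star(g)$ has $\PP(E_M)\to0$.

Use $Q_N^\star$ on $S\setminus E_M$ and $P_{\lfloor\delta M\rfloor}$ elsewhere. This defines a consistent sequence of $M$-quantizers. Its loss on $E_M$ is $o(M^{-\kappa})$ by \eqref{eq:overload}. Its loss outside $S$ is $o(M^{-\kappa})$ by Lemma~\ref{lem:local}(ii), since $\phi\widehat\ell=0$ almost everywhere there. By \eqref{eq:compare1},
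\[
\limsup M^\kappa L(Q_M)\le(1+\delta)(1-\delta)^{-\kappa}\,\Gamma .
\]
Now let $\delta$ tend to $0$ sufficiently slowly with $M$. This diagonal choice can preserve consistency, which is the single condition $\EE\min\{1,|Q_M(g)-g|\}\to0$. Together with (a), it gives the limit $\Gamma$.

If $(Q_M^\star)$ is an HR sequence, the same estimates apply with $N=M$ and $Q_M^\star$ used everywhere.

\emph{Part (c).} Let $a_M=\PP^\star(D_M<1/2)$. For $t<1/2$ we also have $\PP^\star(D_M\le t)\le a_M$, so \eqref{eq:union} improves to
\[
\EE^\star D_M^\kappa\ge c_\kappa+\int_0^{1/2}\kappa t^{\kappa-1}(2t-a_M)_+\dd t .
\]
If $M^\kappa L(Q_M)\to\Gamma$, then \eqref{eq:lower1} forces $a_M\to1$. Thus the intervals of length $1/M$ centered at the images of the representatives cover all but $o(1)$ of $[0,1]$.

For any $b$, at least $MF(b)-o(M)$ of these centers must lie below $F(b)$, and at least $M(1-F(b))-o(M)$ above it. The corresponding representatives lie below and above $b$ respectively. There are at most $M$ in total, so $MF(b)+o(M)$ of them lie in $(-\infty,b]$. \hfill$\square$

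\section{Proof of Proposition IV.1}

Part (a) follows from Lemma~\ref{lem:local}(ii), and part (d) from $\lambda_{\min}\le(\det\mathbf A)^{1/p}\le\lambda_{\max}$. For (b) and (c) we need a substitute for the distribution function. We write $X\prec Y$ when $Y-X$ is positive definite.

\begin{lemma}\label{lem:map}
Let $W(g)$ be a field of positive semidefinite matrices on $\G$ with $0<Z=\int_\G(\det W)^{1/(p+2)}<\infty$. Put $K=Z^{(p+2)/p}$, and let $0<\eta<1$. There exist an open set $V\subset\G$, a locally affine homeomorphism $F$ from $V$ onto an open subset of $[0,1]^p$, and a set $S\subset V$, such that
\[
\vol F(S)\ge1-2\eta,\qquad\PP(\{\det W>0\}\setminus S)\le\eta,
\]
and
\[
W_F\prec W\prec(1+\eta)W_F\quad\text{on }S,\qquad\text{where }W_F=K\,|\det F'|\,F'^{\mathrm T}F' .
\]
\end{lemma}

\begin{proof}
For positive definite $B$, put $W_B=K(\det B)B^2$. Every positive definite matrix has this form: take for $B$ a suitable multiple of its square root. Hence the open sets $\{X:W_B\prec X\prec(1+\eta)W_B\}$ cover the positive definite cone, and countably many of them suffice.

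Take their preimages under $W$, make these disjoint, and use inner regularity. We obtain disjoint compact sets $C_1,\dots,C_n\subset\G$ and matrices $B_1,\dots,B_n$ with
\[
W_{B_j}\prec W\prec(1+\eta)W_{B_j}\quad\text{on }C_j ,
\]
such that $\bigcup_jC_j$ misses mass at most $\eta$ of $\{\det W>0\}$ under each of the probability densities $\phi$ and $\rho=(\det W)^{1/(p+2)}/Z$. Taking determinants gives $\det B_j<\rho<(1+\eta)\det B_j$ on $C_j$. Therefore
\[
1-2\eta\le\frac{1-\eta}{1+\eta}\le v:=\sum_j\vol(B_jC_j)<1 .
\]

For each $j$, take the open cubes of the grid of side $1/k$ whose closures meet $B_jC_j$. By compactness, their total volume, summed over $j$, tends to $v$ as $k\to\infty$. For large $k$ there are thus at most $k^p$ of them. Moreover, their preimages under the respective $B_j$ then lie in disjoint neighborhoods of the $C_j$ inside $\G$.

Let $V$ be the union of these preimages. On each one, define $F$ as $B_j$ followed by a translation onto one of the $k^p$ subcubes of $[0,1]^p$, using each subcube at most once. Put $S=V\cap\bigcup_jC_j$. This set omits from $\bigcup_jC_j$ only preimages of grid faces, so $\vol F(S)=v$. Finally, $W_F=W_{B_j}$ on $S\cap C_j$.
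\end{proof}

Take $W=\phi\mathbf A/2$, so that $\Gamma=K\beta_p$. The strict inequalities in the lemma absorb the remainder in \eqref{eq:taylor}. Thus, for almost every $g\in S$ and all $z$ near $g$, we have $z\in V$ and
\begin{equation}\label{eq:compare2}
K|\det F'(g)|\,\|F(z)-F(g)\|^2\le\phi(g)\ell(g,z)\le(1+\eta)K|\det F'(g)|\,\|F(z)-F(g)\|^2 .
\end{equation}
The same holds for $\widehat\ell$. Below, \eqref{eq:compare2} is always required for both losses, so every estimate for $L$ also holds for $\widehat L$.

\emph{Part (b).} Suppose first that $0<Z<\infty$, and fix $\delta>0$. Let $S_M$ be the set of $g\in S$ for which $z=Q_M(g)$ lies in $V$ and satisfies \eqref{eq:compare2}. Since $\phi>0$ on $S$, Lemma~\ref{lem:local}(i) applies to the finite measure $|\det F'|\dd g$ on $S$. It gives $\vol F(S_M)\ge1-3\eta$ for large $M$.

Quantize the unit cube by $F\circ Q_M\circ F^{-1}$ on $F(S_M)$. By \eqref{eq:compare2} and the substitution $u=F(g)$, the squared error integrated over this set is at most $L(Q_M)/K$. On the rest of the cube use the uniform grid quantizer with $n^p$ points, where $n=\lceil(\delta M)^{1/p}\rceil$. Its squared error is at most $p/n^2$ at each point. Definition \eqref{eq:beta} now gives
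\[
\beta_p\,(M+n^p)^{-2/p}\le\frac{L(Q_M)}K+\frac{3\eta p}{n^2}.
\]
Consequently,
\[
\liminf M^{2/p}L(Q_M)\ge K\big(\beta_p(1+\delta)^{-2/p}-3\eta p\,\delta^{-2/p}\big).
\]
Let $\eta\to0$ and then $\delta\to0$.

If $Z=0$, there is nothing to prove. If $Z=\infty$, apply the argument to $W$ multiplied by the indicator of $\{\|g\|\le R,\ \|W(g)\|\le R\}$, and let $R\to\infty$.

\emph{Part (c).} Let $(P_M)$ be an HR sequence. If $Z=\infty$, it has the required limits by (b). Assume $Z<\infty$ and fix $0<\delta<1$.

Choose an $N$-quantizer of the cube for which the quantity in \eqref{eq:beta} is at most $\beta_p+\delta$. Tile the cube with $k^p$ copies of it, scaled by $1/k$, where $k=\lfloor((1-\delta)M/N)^{1/p}\rfloor$. This divides the mean squared error by $k^2$. The resulting quantizers $U_M$ have at most $(1-\delta)M$ representatives, converge uniformly to the identity, and satisfy
\[
\limsup M^{2/p}\int_{[0,1]^p}\|U_M(u)-u\|^2\dd u\le(\beta_p+\delta)(1-\delta)^{-2/p}.
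\]
By \eqref{eq:overload}, choose $0<\eta\le\delta$ such that, for large $M$, both losses of $P_{\lfloor\delta M\rfloor}$ on any set of probability at most $2\eta$ are at most $\delta M^{-2/p}$.

To allow singular $W$, define $s(g)\ge0$ by
\[
\det(W+s\mathbf I)^{1/(p+2)}=(\det W)^{1/(p+2)}+\delta\phi ,
\]
and apply Lemma~\ref{lem:map} to $W+s\mathbf I$. This field is positive definite wherever $\phi>0$, so $\PP(S)\ge1-\eta$. It dominates $W$, so the right inequality of \eqref{eq:compare2} holds with $K$ replaced by $K_\delta=(Z+\delta)^{(p+2)/p}$.

Set $Q_M(g)=F^{-1}(U_M(F(g)))$ at those $g\in S$ where this point is defined and satisfies that inequality. Use $P_{\lfloor\delta M\rfloor}$ elsewhere. Since $F(V)$ is open and $F^{-1}$ is continuous, almost every $g\in S$ falls in the first case for all large $M$, and $Q_M(g)\to g$ there. Hence $(Q_M)$ is a consistent sequence of $M$-quantizers, and the second case eventually has probability at most $2\eta$. The substitution $u=F(g)$ gives
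\[
\limsup M^{2/p}L(Q_M)\le(1+\delta)K_\delta(\beta_p+\delta)(1-\delta)^{-2/p}+\delta .
\]
The right side tends to $K\beta_p=\Gamma$ as $\delta\to0$. A diagonal choice as in Appendix A, together with (b), completes the proof. \hfill$\square$

\end{document}
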